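# Complete Graphical Criteria for Parallel Trends and Identification in Staggered Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knaus and Pfleiderer (2026) prove that $d$-separation in a $\Delta$-SWIG is sufficient for conditional parallel trends (CPT). We determine what happens when it fails, in their model of staggered adoption with an additively separable fixed effect. The causal graph may contain any time-ordered pattern of outcome dynamics and feedback. First, $d$-separation is also necessary for CPT to hold throughout the model. Second, CPT is not necessary for identification. We give a graphical criterion, checkable in polynomial time, that holds exactly when a group-time treatment effect is identified by some functional of the data. If it holds, nested regressions recover the effect, even when separability holds only in the mean. If it fails, two separable models with strict overlap generate the same data and different effects. The criterion extends to graphs in which the unobservable affects only some covariates and treatments.

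## 1 Introduction

Difference-in-Differences (DiD) is usually motivated by an unobserved confounder that enters untreated outcomes additively and does not change over time. Whether this yields conditional parallel trends (CPT) depends on how outcomes, covariates and treatments affect each other. Knaus and Pfleiderer (2026), henceforth KP, address this question by adding difference nodes to Single World Intervention Graphs (SWIGs). Their main theorem states that $d$-separation in the resulting $\Delta$-SWIG implies conditional independence, and hence CPT.

That theorem works in one direction. When a path stays open, CPT might still hold through a cancellation that the graph hides. The effect might also be identified by something other than a conditional DiD. Both possibilities matter most when past outcomes affect later variables, a case that KP exclude from their multi-period results.

This paper settles both questions in KP's panel model. Theorem 1 is the converse of their theorem: CPT holds in all models on a graph if and only if the corresponding $d$-separation holds. Theorem 2, the main result, characterizes identification by any method. The effect in period $t$ on the group first treated in period $g$ is identified if and only if

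1. treatment in period $g$ affects no covariate or lagged outcome that enters the period-$t$ outcome, and
2. none of the periods $g,\dots,t$ is a *cut*.

Roughly, a cut is a period at which every earlier outcome feeds either into the current treatment or into the inputs of all subsequent outcomes. Theorem 3 allows the unobservable to be excluded from any set of covariate and treatment equations.

Two examples show the range of the criterion. There is a three-period graph on which no choice of controls and comparison group gives parallel trends for the first treated group, yet its effects are identified. In contrast, if each outcome may depend nonparametrically on its first lag, no effect is identified, whatever the length of the panel and even though all errors are independent.

Section 2 sets up the model. Sections 3 to 5 state the three theorems, Section 6 draws practical lessons, and Section 7 concludes. All proofs are in the appendix.

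### 1.1 Related Literature

The closest work is on causal graphs for DiD. KP and Rodrigues and Hatfield (2026) give sufficient conditions for CPT. Renson, Dukes and Shahn (2025) give necessary conditions for unconditional parallel trends in two periods under linear faithfulness. Ghanem, Sant'Anna and Wüthrich (2022) characterize parallel trends through classes of selection mechanisms. These results concern parallel trends. We know of no earlier graphical criterion that is necessary and sufficient for identification in this model.

A second strand obtains identification under feedback. Renson et al. (2023) and Dukes et al. (2026) chain one-period differences under sequential parallel trends. Caetano et al. (2026) impute covariates affected by treatment under covariate unconfoundedness. We use both ideas. Ban, Chen and Kédagni (2026) and Botosaru and Liu (2026) impose additional structure on the dynamics. On the negative side, Chamberlain (2022) and Bonhomme, Dano and Graham (2023) show that feedback can destroy identification in particular panel models.

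A third strand proves completeness for nonparametric graphs: for $d$-separation (Geiger, Verma and Pearl, 1990), adjustment (Shpitser, VanderWeele and Robins, 2010) and identification (Shpitser and Pearl, 2006). Their counterexamples need not share an additive term across equations, so they do not apply here. Ours builds on the parity idea of Shpitser and Pearl, on masked sums as used in secure computation (Feige, Kilian and Naor, 1994), and on Riesz products (Zygmund, 1959).

## 2 Preliminaries

### 2.1 Panel Graphs

A *panel graph* $\mathcal G$ is a directed acyclic graph on real outcomes $Y_0,\dots,Y_T$, binary treatments $D_1,\dots,D_T$, finitely many covariates and an unobserved root $U$. It contains the edges $D_{j-1}\to D_j$ and $D_j\to Y_j$. It has a topological order in which $Y_0,D_1,Y_1,\dots,D_T,Y_T$ appear in this sequence. Until Section 5, $U$ is a parent of every other node. All remaining edges are arbitrary.

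Write $P_s$ for the covariates and outcomes that are parents of $Y_s$. Write $An(Z)$ for the ancestors of $Z$, including $Z$. Let $H_j$ be the covariates and outcomes that do not descend from $D_{j+1}$, with $H_T$ containing all of them. Then $P_j\subseteq H_j\subseteq H_{j+1}$.

In a model on $\mathcal G$, each node $V$ is a function of its parents and an exogenous variable $U_V$. The exogenous variables are independent. They, the covariates and $U$ range over arbitrary standard Borel spaces. Treatment is irreversible, and $G\in\{1,\dots,T,\infty\}$ is the first treated period.

We write $V^*$ for the potential variable when all treatments are fixed at zero. Thus $G$ is the first $j$ with $D_j^*=1$, and $H_j=H_j^*$ on $\{G>j\}$. Put $\mathbb E[V;A]=\mathbb E[V1_A]$. For $g\le t$ and $\Pr(G=g)>0$, the target is the parameter of Callaway and Sant'Anna (2021),
$$ATT(g,t)=\mathbb E[Y_t-Y_t^*\mid G=g].$$

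### 2.2 Additive Separability and Overlap

**Assumption $R^\alpha$** (KP's single world additive separability). With $C=\bigcap_sP_s$,
$$Y_s=\alpha(U,C)+h_s(P_s,U_{Y_s})+D_s\,\tau_s(Pa(Y_s),U_{Y_s}).$$

Our positive results need less. The distribution of the errors may depend on $U$, as long as their mean does not.

**Assumption $R^\alpha_{\rm mean}$** (separability in the mean). The function $h_s$ may also depend on $U$, and
$$Y_s^*=\alpha+\gamma_s(P_s^*)+\varepsilon_s,\qquad \mathbb E[\varepsilon_s\mid U,P_s^*]=0.$$

Throughout, the outcomes and the terms of these decompositions are integrable, so $R^\alpha$ implies $R^\alpha_{\rm mean}$. KP leave overlap implicit. We use the following form.

**Assumption O** (overlap). $\Pr(G>j+1\mid H_j,G>j)>0$ almost surely for $0\le j<T$.

Overlap is *strict* if these probabilities are bounded away from zero. Let $\mathfrak M$ be the models on $\mathcal G$ that satisfy $R^\alpha$ and O. Let $\mathfrak M_{\rm mean}\supseteq\mathfrak M$ be those that satisfy $R^\alpha_{\rm mean}$ and O. A parameter is *identified* in a class if it takes the same value in any two members with the same observed distribution.

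### 2.3 $\Delta$-SWIGs

The SWIG of Richardson and Robins (2013) splits each treatment into a random node with the incoming edges and a fixed node with the outgoing edges. KP's $\Delta$-SWIG for $Y_t^*-Y_s^*$ displays $U_{Y_s}$ and $U_{Y_t}$ and adds a childless node for the difference. Its parents are those of $Y_s^*$ and $Y_t^*$, except $U$.

KP's Theorem 1 implies the following for every model in $\mathfrak M$. If two sets of nodes are $d$-separated by a third set together with the fixed nodes, they are independent given that third set.

## 3 $d$-Separation Is Necessary for Parallel Trends

Fix a base period $s$ and a comparison group $\{G>j\}$, where $s<g\le t\le j\le T$. Fix controls $Z\subseteq H_j\setminus\{Y_t\}$. The choice $j=T$ gives the never-treated and allows any controls other than $Y_t$. CPT states that
$$\mathbb E[Y_t^*-Y_s^*\mid Z^*,G=g]=\mathbb E[Y_t^*-Y_s^*\mid Z^*,G>j].\tag{1}$$

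**Theorem 1.** *The following are equivalent.*

*(a) In the $\Delta$-SWIG, $Y_t^*-Y_s^*$ is $d$-separated from $D_g^*,\dots,D_j^*$ by $Z^*,D_1^*,\dots,D_{g-1}^*$ and the fixed nodes.*

*(b) Equation (1) holds throughout $\mathfrak M$.*

*(c) Equation (1) holds throughout $\mathfrak M_{\rm mean}$.*

*(d) $P_s\cup P_t\subseteq Z$, and neither $Y_s$ nor $Y_t$ belongs to $An(Z\cup\{D_j\})$.*

*If they fail, some model in $\mathfrak M$ has no treatment effects and a nonzero conditional DiD estimand.*

Consequently, some choice of $(s,j,Z)$ guarantees CPT exactly when some $Y_s$ with $s<g$ is not an ancestor of $Y_t$. In that case one can take $j=t$ and $Z=P_s\cup P_t$.

## 4 Identification Beyond Parallel Trends

### 4.1 A Three-Period Example

Let $T=2$, with no covariates and the additional edges $Y_0\to Y_1$ and $Y_0\to D_2$. The only base period for group 1 is period 0, and $Y_0$ is an ancestor of both later outcomes. By Theorem 1, no version of (1) is available for this group.

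Here $\gamma_0$ and $\gamma_2$ are constants. The never-treated reveal the shape of the state dependence:
$$m(Y_0):=\mathbb E[Y_2-Y_1\mid Y_0,G=\infty]=\gamma_2-\gamma_1(Y_0).$$
Define the corrected difference $R=Y_1-Y_0+m(Y_0)$. Its untreated version is $\gamma_2-\gamma_0+\varepsilon_1-\varepsilon_0$, which is mean independent of $D_1$. Hence
$$ATT(1,1)=\mathbb E[R\mid G=1]-\mathbb E[R\mid G>1].$$
The correction removes $Y_0$ as a parent of the difference, so the final comparison need not condition on it.

### 4.2 General Procedure

Define the trend functions $m_{s,r}=\gamma_r(P_r)-\gamma_s(P_s)$.

> **Procedure 1: Linking Periods.** Start from $m_{s,s}=0$ and apply the following rules until no new pair of periods is obtained.
>
> *Addition.* Use $m_{r,s}=-m_{s,r}$ and $m_{s,q}=m_{s,r}+m_{r,q}$.
>
> *Transfer.* Suppose $m_{j,r}$ is known, $s<j$, $Y_s\notin An(D_j)$, and none of $Y_s,Y_j,D_{j+1}$ belongs to $An(P_r)$. Then set
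> $$m_{s,r}=\mathbb E[Y_j-Y_s+m_{j,r}\mid P_s,P_r,G>j].\tag{2}$$

The condition on $D_{j+1}$ is void for $j=T$. Periods $s$ and $r$ are *linked* if the procedure obtains $m_{s,r}$. This is an equivalence relation that depends only on the graph.

With $r=j$, transfer is the usual DiD regression. It links $s<j$ whenever $Y_s\notin An(Y_j)$. With $r\ne j$, it exchanges the controls $P_j$ for $P_r$, as in the example.

### 4.3 The Complete Criterion

**Definition.** A period $k\ge1$ is a *break* if $Y_0,\dots,Y_{k-1}\in An(D_k)$. Let $\ell(k)+1$ be the first break strictly after $k$, with $\ell(k)=T$ if there is none. A period $k\ge1$ is a *cut* if every $s<k$ satisfies
$$Y_s\in An(D_k)\qquad\text{or}\qquad Y_s\in An(P_r)\ \text{ for all } r=k,\dots,\ell(k).$$

Every break is a cut. Both notions can be checked from the transitive closure of $\mathcal G$.

**Theorem 2.** *For every panel graph and all $1\le g\le t\le T$, the following are equivalent.*

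*(a) $ATT(g,t)$ is identified in $\mathfrak M$.*

*(b) $ATT(g,t)$ is identified in $\mathfrak M_{\rm mean}$.*

*(c) $D_g\notin An(P_t)$, and none of the periods $g,\dots,t$ is a cut.*

*(d) $D_g\notin An(P_t)$, and Procedure 1 links $g-1$, $g$ and $t$.*

*If they hold, then*
$$ATT(g,t)=\frac{\mathbb E[Y_t;G=g]-\mathbb E[Y_{g-1}+m_{g-1,t};G\ge g]+\mathbb E[Y_g+m_{g,t};G>g]}{\Pr(G=g)}.\tag{3}$$
*If they fail, two models in $\mathfrak M$ with strict overlap have the same observed distribution and different values of $ATT(g,t)$.*

The counterexamples match the entire joint distribution of the data. Thus higher moments and the full independence of the errors identify no effect beyond those that Procedure 1 reaches.

## 5 Restrictions on the Unobservable

Now let $U$ be a parent of all outcomes, but only of some covariates and treatments. Let $\mathcal W$ be the covariates that are not children of $U$. Let $I$ be the periods whose treatment is not a child of $U$. Construct a reduced panel graph $\mathcal G^\circ$ in three steps.

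1. For $i\in I$, delete all edges from covariates and outcomes into $D_i$.
2. Add $V\to V'$ whenever a directed path from $V$ to $V'$ has all its interior nodes in $\mathcal W$. Then delete $\mathcal W$.
3. Make $U$ a parent of every remaining node.

Let $g^\circ$ be the first period from $g$ on that is not in $I$, with $g^\circ=\infty$ if there is none.

**Theorem 3.** *In either model class on $\mathcal G$, $ATT(g,t)$ is identified if and only if $g^\circ>t$ or condition (c) of Theorem 2 holds for $(g^\circ,t)$ in $\mathcal G^\circ$.*

Consider two periods with $X_0\to X_1$ and $D_1\to X_1\to Y_1$. If $U\not\to X_1$, the effect is identified, in line with Caetano et al. (2026) and KP's Section 4.3. Adding $U\to X_1$ violates the first part of (c). Adding $Y_0\to X_1$ instead makes period 1 a cut. In both cases the effect is no longer identified.

## 6 Practical Considerations

The table applies Theorem 2 to common structures in which $U$ affects every variable.

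| Outcome dynamics | Cuts | Identified effects |
|---|---|---|
| None | None | Those with $D_g\notin An(P_t)$ |
| No $Y_s$ is an ancestor of $Y_{s+1}$ | None | Those with $D_g\notin An(P_t)$ |
| $Y_s\to D_{s+1}$ for all $s$ | Every period | None |
| $Y_s\to Y_{s+1}$ for all $s$ | Every period | None |
| $Y_s\to X_{s+1}\to Y_{s+1}$ for all $s$ | Every period | None |

**Without outcome dynamics, conditional DiD loses no identification.** KP's Table 1 lists separable structures without outcome dynamics that admit no valid adjustment set. By the first row, no other method identifies those effects either.

**The timing of feedback matters.** Suppose the only feedback is $Y_s\to D_{s+2}$ for all $s$, as with a policy that takes time to enact. A single conditional DiD then works only for $t=g$, but every $ATT(g,t)$ is identified.

**Later periods can help with earlier effects.** In Section 4.1, discarding period 2 turns period 1 into a cut. Outcomes of untreated units after period $t$ should therefore be kept.

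## 7 Concluding Remarks

In the staggered model with a separable fixed effect, $d$-separation in the $\Delta$-SWIG is exact for parallel trends, and the cut criterion is exact for identification.

Two limits apply. First, KP's sufficiency theorem covers any structural model, whereas our results cover one unobservable $U$, of any dimension, together with independent errors. Graphs with further time-varying confounders remain open.

Second, as in other completeness theorems, non-identification refers to the whole model class. Our counterexamples use polynomial tails and characteristic functions that vanish on intervals. This keeps them outside the deconvolution results of Kotlarski (1967) and Evdokimov and White (2012). Distributional, support or parametric assumptions may therefore restore identification at a cut. Theorem 2 shows that some further assumption is needed there.

## Appendix A: Proof of Theorem 1

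**Lemma A.1.** *Under $R^\alpha_{\rm mean}$, if $Y_s\notin An(Z\cup\{D_1,\dots,D_j\})$, then $\mathbb E[\varepsilon_s\mid Z^*,D_1^*,\dots,D_j^*]=0$.*

*Proof.* The error $\varepsilon_s$ is a function of $(U,P_s^*,U_{Y_s})$, and $U_{Y_s}$ is independent of $(U,P_s^*,Z^*,D_1^*,\dots,D_j^*)$. The mean of $\varepsilon_s$ given this whole vector is therefore $\mathbb E[\varepsilon_s\mid U,P_s^*]=0$. ∎

*Proof of Theorem 1.* Write $\Delta=Y_t^*-Y_s^*$. Under (d), Lemma A.1 shows that both sides of (1) equal $\gamma_t(P_t^*)-\gamma_s(P_s^*)$. So (d) implies (c), which implies (b). KP's theorem shows that (a) implies (b).

**(d) implies (a).** Every path from $\Delta$ starts with a parent of $\Delta$. Parents in $Z^*$ and fixed nodes block it. An open path must therefore start $\Delta\leftarrow U_{Y_b}\to Y_b^*$ with $b\in\{s,t\}$. Follow it while the arrows point forward. It reaches either its endpoint or a collider that is an ancestor of the conditioning set. In both cases $Y_b\in An(Z\cup\{D_j\})$, contrary to (d).

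**(b) implies (d).** Suppose (d) fails. We construct models without treatment effects in which the two sides of (1) differ by a nonzero constant. This constant is then the DiD estimand.

Let $U$ determine $G\in\{g,\infty\}$, each value having probability $1/2$, and let $\alpha\mid G\sim N(1\{G=g\},1)$. Let every covariate and outcome $V$ equal $\alpha+U_V$ plus the sum of some *selected* parents, with $U_V$ standard normal. Overlap holds. Between the two groups, the mean of any linear function of these variables shifts by its within-group covariance with $\alpha$. By Gaussian regression, the gap in (1) is the within-group partial covariance $\operatorname{Cov}(\Delta,\alpha\mid Z)$. Note that $\operatorname{Var}(\alpha\mid Z)>0$.

*Case 1: $Y_s\in Z$.* Select no parents. Then $\Delta=\alpha+U_{Y_t}-Y_s$, and the gap is $\operatorname{Var}(\alpha\mid Z)$.

*Case 2: $Y_s\notin Z$, and there is $W\in P_b\setminus Z$ with $b\in\{s,t\}$.* Select only $W\to Y_b$. Then $\Delta$ is $\pm\alpha$ plus noise independent of $(\alpha,Z)$. The gap is $\pm\operatorname{Var}(\alpha\mid Z)$.

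In the remaining cases $Y_s\notin Z$, and a directed path leads from $\{Y_s,Y_t\}$ to $Z\cup\{D_1,\dots,D_j\}$. Take a shortest one, starting at $Y_b$. Its interior avoids both sets. It also avoids later treatments, because $Z\subseteq H_j$.

*Case 3: the path ends at $W\in Z$.* Select its edges. Then $\Delta=U_{Y_t}-U_{Y_s}$, and $W$ is $U_{Y_b}$ plus a positive multiple of $\alpha$ plus independent noise. Given $Z\setminus\{W\}$, the variables $\alpha$ and $U_{Y_b}$ are independent and nondegenerate. Conditioning also on $W$ makes them negatively correlated, so the gap is nonzero.

*Case 4: the path ends at $D_i$.* Here we use a different model. Let $\alpha=0$, let $Y_b=\xi$ be a fair sign, and copy $\xi$ along the path. Set all other covariates and outcomes to zero. Then $Z$ is constant and $\Delta=\pm\xi$.

Let $U$ be a fair sign if $i<g$, and let $U=1$ otherwise. Untreated units adopt with probability $1/2+U\xi/4$ in period $i$. If $i<g$, they adopt with probability $1/2+U/4$ in period $g$. In all other periods they adopt with probability $1/2$. The means of $\xi$ given $G=g$ and given $G>j$ are $(-\frac14,\frac14)$ for $i<g$, $(\frac12,-\frac12)$ for $i=g$, and $(0,-\frac12)$ for $i>g$. ∎

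## Appendix B: Sufficiency in Theorem 2

We show that (c) implies (d) and that (d) implies (b). Clearly (b) implies (a).

**Lemma B.1.** *In $\mathfrak M_{\rm mean}$, Procedure 1 is correct up to null sets of the never-treated. Under (d), formula (3) holds.*

*Proof.* By Assumption O and $H_j\subseteq H_{j+1}$, the laws of $H_j$ on $\{G>j\}$ and on $\{G=\infty\}$ have the same null sets. A function of $H_j$ that is known for the never-treated is therefore known on $\{G>j\}$.

Addition is an identity among the never-treated. Conditioning on $(P_s,P_q)$ in that group gives a version of $m_{s,q}$ that depends on these variables only.

For transfer, $P_s,P_j,P_r\subseteq H_j$. On $\{G>j\}$,
$$Y_j-Y_s+m_{j,r}=m_{s,r}+\varepsilon_j-\varepsilon_s.$$
By the hypotheses and the time order, neither $Y_s$ nor $Y_j$ belongs to $An(P_s\cup P_r\cup\{D_j\})$. Lemma A.1 gives (2).

Under (d), $P_t\subseteq H_{g-1}$. For $j\in\{g-1,g\}$, Lemma A.1 applied to $\varepsilon_t$ and $\varepsilon_j$ gives
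$$\mathbb E[Y_t^*;G>j]=\mathbb E[\alpha+\gamma_t(P_t);G>j]=\mathbb E[Y_j+m_{j,t};G>j].\tag{4}$$
Subtracting the two equations yields $\mathbb E[Y_t^*;G=g]$, and hence (3). ∎

**Lemma B.2.** *If $k-1$ and $k$ are not linked, then $k$ is a cut.*

*Proof.* We use downward induction on $k$. Let $k'>k$ be the first period not linked to its predecessor, with $k'=T+1$ if there is none. Then $k,\dots,k'-1$ are linked. Fix any $s<k$ with $Y_s\notin An(D_k)$.

*Step 1: $s$ is not linked to $k$.* Suppose it is, so that $s<k-1$. If $Y_{k-1}\in An(D_k)$, then $Y_s\notin An(Y_{k-1})$, which links $s$ to $k-1$. Otherwise apply transfer with $(k-1,k,s)$ in the roles of $(s,j,r)$. Its conditions on $An(P_s)$ hold by the time order, so again $s$ is linked to $k-1$. Either way $k-1$ is linked to $k$, a contradiction.

*Step 2: $Y_s\in An(P_r)$ for $k\le r<k'$.* Suppose this fails for some $r$. Let $j\in[k,r]$ be the largest index with $Y_s\notin An(D_j)$. Then $D_{j+1}\notin An(P_r)$. This follows from the time order if $j=r$, and from $Y_s\in An(D_{j+1})$ if $j<r$.

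If $Y_j\in An(P_r)$, then $Y_s\notin An(Y_j)$, so $s$ is linked to $j$. Otherwise transfer links $s$ to $r$. Both contradict Step 1.

*Step 3: extension to $\ell(k)$.* If $k'>\ell(k)$, we are done. Otherwise $k'$ is not a break, $\ell(k')=\ell(k)$, and $k'$ is a cut by induction.

By Step 2, every outcome before period $k$ is an ancestor of $D_k$ or of $P_k$, and hence of $Y_k$. Since $k'$ is not a break, some $q\in[k,k'-1]$ must therefore satisfy $Y_q\notin An(D_{k'})$. As $k'$ is a cut, $Y_q\in An(P_r)$ for $k'\le r\le\ell(k)$. Step 2 gives $Y_s\in An(P_q)$, so $Y_s\in An(P_r)$ for these $r$ too. ∎

Under (c), Lemma B.2 links all of $g-1,\dots,t$, which gives (d).

## Appendix C: Necessity in Theorem 2

We show that (a) implies (c) in three parts. Section C.1 reduces the problem to finite models in which variables carry codes. Section C.2 builds two families of independent variables that differ by a common random shift. Section C.3 uses this shift to move part of the fixed effect into the errors before a cut.

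### C.1 Coded Models

A *coded model* on $\mathcal G$ specifies the untreated world as follows, with $U$ and all exogenous variables finite-valued.

- Each covariate or outcome $V$ has a *code*, a nonempty finite list of entries in finite cyclic groups. It has the form $\beta_V(U)+\beta_V'(\text{codes of parents},U_V)$.
- Each outcome also has a real *level* $y_s=a(U)+a_s(\text{codes of }P_s,U_{Y_s})$.
- Each $D_j^*$ is a function of $U$ and the codes of its parents. The first $j$ with $D_j^*=1$ is $G$.

The *record* consists of $G$, the codes in $H_{G-1}$ and the levels $y_0,\dots,y_{G-1}$. Here $G-1$ is read as $T$ when $G=\infty$. *Code overlap* means that, for each $j$, every value of the codes in $H_j$ that is possible on $\{G>j\}$ is possible on $\{G=\infty\}$.

**Lemma C.1.** *Suppose two coded models have the same code groups, satisfy code overlap and have the same distribution of records. Then there are two models in $\mathfrak M$ with strict overlap and the same observed distribution. In each, treated outcomes are zero, and $\mathbb E[Y_t^*;G=j]$ equals $\mathbb E[y_t;G=j]$ in the corresponding coded model for all $j$.*

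*Proof.* **Distributions.** Let $f$ be the density proportional to $\operatorname{sinc}^4(z-1)+\operatorname{sinc}^4(z+1)$, where $\operatorname{sinc}z=(\sin z)/z$. It is even, and it lies between two positive multiples of $(1+z^2)^{-2}$. Its Fourier transform vanishes outside $[-4,4]$.

Consider the frequencies $10(T+2)5^n$, $n\ge0$. They have the following separation property. A nontrivial integer combination with coefficients in $[-2,2]$ has absolute value at least half the largest frequency involved. In particular, this value exceeds $4(T+2)$.

Assign disjoint infinite sets of these frequencies to the entries of the outcome codes. Let $J$ be a set of entries, where entry $\nu$ has value $b_\nu\in\mathbb Z_{q_\nu}$. For $x\in\mathbb R$ consider
$$f(z-x)\prod_{\nu\in J}\prod_{\omega}\bigl(1+\cos(\omega z-2\pi b_\nu/q_\nu)\bigr),\tag{5}$$
where $\omega$ runs over the first $N$ frequencies of $\nu$.

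Expand the product into exponentials. By separation, (5) is a probability density whose characteristic function agrees near zero with that of $f(\cdot-x)$. On each bounded interval, this characteristic function is eventually constant in $N$. By Lévy's continuity theorem, (5) converges weakly to a law $\mu(x,b)$. The agreement near zero shows that $\mu(x,b)$ has finite variance and mean $x$.

Given all variables of the coded model, draw independently
$$\alpha\sim\mu\bigl(a,(\beta_{Y_s})_{s\le T}\bigr),\qquad h_s\sim\mu(a_s,\beta'_{Y_s}),$$
and put $Y_s^*=\alpha+h_s$. Its conditional mean is $y_s$.

**Each outcome reveals its code.** Let $\omega\ne\omega'$ be frequencies of an entry $\nu$. By separation, the characteristic function of $\mu(x,b)$ equals $\frac12e^{2\pi ib_\nu/q_\nu}$ at $\omega$ and $\frac14$ at $\omega-\omega'$.

Now let $b_\nu$ be the value of this entry in the code of $Y_s$. As $\omega$ runs over the frequencies of $\nu$, the variables $e^{i\omega Y_s^*}$ are conditionally uncorrelated with mean $\frac14e^{2\pi ib_\nu/q_\nu}$. By the strong law for bounded uncorrelated variables, their averages converge almost surely to that mean. A fixed measurable function of $Y_s^*$ thus returns the code. It also follows that $Y_s^*\neq0$ almost surely.

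**The outcomes reveal nothing beyond codes and levels.** At stage $N$, the conditional density of $(Y_0^*,\dots,Y_j^*)$ at $v$ is the integral over $z$ of
$$f(z-a)\prod_{s\le j}f(v_s-z-a_s)$$
times the cosine factors. The displayed function of $z$ has Fourier support in $[-4(T+2),4(T+2)]$.

The factors belonging to one frequency $\omega$ form a trigonometric polynomial of degree at most two in $\omega z$. By separation, only the product of the constant terms survives integration. The density is therefore
$$F(v-y)\prod_{s\le j}\ \prod_{\nu\text{ of }Y_s}\prod_\omega\Bigl(1+\tfrac12\cos(\omega v_s-2\pi b_\nu/q_\nu)\Bigr),\qquad F(v)=\int f(z)\prod_{s\le j}f(v_s-z)\,dz.$$
Its weak limit $K_j(y,b)$ depends only on the levels $y$ and codes $b$ of these outcomes.

Any two translates of $f$ have a bounded ratio. So there is a constant $M$ with $K_j(y,b)\le M K_j(y',b)$ for all of the finitely many level vectors $y,y'$.

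**The structural model.** Include $\alpha$ in $U$. Generate $h_s$ by a quantile transform from the decoded parents and an enlarged $U_{Y_s}$. Set $\tau_s=-\alpha-h_s$, so that treated outcomes are zero. Untreated units adopt treatment by the coded rule.

A covariate equals its code, with one exception. It takes a special blank value if one of its parents is blank, is a zero outcome, or is a treatment equal to one. This model satisfies $R^\alpha$.

Exactly the covariates and outcomes outside $H_{G-1}$ are blank or zero. The observed distribution is thus obtained from the record through the kernels $K_j$, which are the same in both models. Code overlap and the bound by $M$ give strict overlap. ∎

### C.2 A Common Shift

Fix $n\ge1$ and let $A_n=\mathbb Z_3^2\times\mathbb Z_4^n$. The four lines through the origin of $\mathbb Z_3^2$ are
$$L_0=\{z_1=z_2\},\quad L_1=\{z_1=0\},\quad L_2=\{z_1+z_2=0\},\quad L_3=\{z_2=0\}.$$
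A *state* $e\in\mathbb Z_4$ has *value* $0,1,0,-1$ for $e=0,1,2,3$. We define two versions, labelled $+$ and $-$. In version $\pm$, state $e$ has *direction* $L_{\pm e}$.

There are independent parties $0,\dots,n-1$ and $u$. Each has a state $e$, the corresponding value $x$, and a message $w\in A_n$.

- Party $s<n$ draws $e_s$ uniformly. Its message $w_s$ consists of a uniform point on its direction and the vector with $e_s$ in coordinate $s$ and zeros elsewhere.
- Party $u$ draws one of the five lines $L_0,L_1,L_2,L_3,\{z_1+z_2=1\}$ uniformly. Its state $e_u$ is the one whose direction is parallel to that line. Its message $w_u$ consists of a uniform point on the line and the vector $(-e_u,\dots,-e_u)$.

Let $\sigma=(z,d)$ be the sum of all messages. Define $\Gamma(z,d)=0$, except when $d=0$ and $z$ is $(0,1)$, $(0,2)$, $(1,0)$ or $(2,0)$. At these four points $\Gamma$ equals $1$, $2$, $-1$ and $-2$, respectively.

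**Lemma C.2.** *The sum $\sigma$ has full support. The two versions can be coupled so that $\sigma$ is the same and $x^+=x^-+\Gamma(\sigma)$ for every party.*

*Proof.* The states have the same joint law in both versions. The vector $d=(e_s-e_u)_s$ is uniform and independent of the variables of party $u$.

If $d\ne0$, two parties have different directions, so $z$ is uniform given the states. On this event we can match both the states and $\sigma$.

If $d=0$, all parties have the same value, and $z$ is uniform on the line of party $u$. The five lines cover the plane. Given $z$, the line is uniform among those of the five that contain $z$. In version $\pm$, the common value is $\pm1$ for $L_1$, $\mp1$ for $L_3$, and zero for the other lines. Its conditional law is therefore uniform on the following lists.

| $z$ | Version $+$ | Version $-$ |
|---|---|---|
| $(0,1)$ | $0,1$ | $-1,0$ |
| $(0,2)$ | $1$ | $-1$ |
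| $(1,0)$ | $-1,0$ | $0,1$ |
| $(2,0)$ | $-1$ | $1$ |
| $(0,0)$ | $-1,0,0,1$ | $-1,0,0,1$ |
| other | $0$ | $0$ |

In each row the first law is the second shifted by $\Gamma(z,0)$. ∎

### C.3 The Counterexamples

**Lemma C.3.** *If (c) fails, two coded models satisfy the hypotheses of Lemma C.1 and differ in both $\mathbb E[y_t;G=g]$ and $\mathbb E[y_t;G\ge g]$. In both, $D_j^*=0$ unless $j=g$ or $D_j$ has a covariate or outcome parent.*

*Proof.* First suppose some $W\in P_t$ descends from $D_g$. Let $D_g^*$ be a fair coin contained in $U$, and let all other $D_j^*$ be zero. Give $W$ the binary code $1\{G=g\}$ in one model and $0$ in the other. Let $y_t$ equal this code, and set all other codes and levels to zero. Neither $W$ nor $y_t$ is recorded when $G=g$, so all claims follow.

Now suppose $D_g\notin An(P_t)$. Let $k$ be the last cut in $[g,t]$ and put $\ell=\ell(k)$. Since breaks are cuts, $g\le k\le t\le\ell$. Let $j(s)$ be the first $j$ with $Y_s\in An(D_j)$, or $\infty$ if there is none. Put
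$$S=\{s<k:j(s)>k\},\qquad n_1=k,\qquad n_2=\ell+1.$$
If $\ell<T$, then $j(s)\le\ell+1$ for all $s\le\ell$, and $j(\ell)=\ell+1$. Fix $\sigma_0\in A_{n_1}$ with $\Gamma(\sigma_0)=1$.

We define models $+$ and $-$. An independent coin in $U$ makes a unit *special* with probability $\pi\in(0,1)$ and *regular* otherwise. We describe regular units first.

**Exogenous variables.** Model $\pm$ uses two independent copies $i=1,2$ of version $\pm$ from Section C.2, with $n=n_i$ and sums $\sigma^i$. The variables of party $s$ belong to $U_{Y_s}$, and those of party $u$ belong to $U$. For each $s<n_i$, $U$ also contains a *pad* $\kappa_s^i$ and a *guess* $\hat c_s^i$. These are all independent and uniform on $A_{n_i}$.

**Codes.** For $s<n_i$, the code of $Y_s$ contains the *share* $c_s^i=\kappa_s^i+w_s^i$. Every code contains a constant entry and copies of its parents' codes. For $s\in S$, each covariate or outcome descending from $D_{j(s)}$ also carries $\hat c_s^1$. All entries have the required additive form.

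Let $k\le r\le\ell$ and $s\in S$. Since $k$ is a cut, $Y_s\in An(P_r)$. If some directed path from $Y_s$ to $P_r$ avoids treatments, the codes of $P_r$ contain $c_s^1$. Otherwise they contain $\hat c_s^1$. Let $\hat\sigma_r$ be $\sigma_0$ plus the sum of these entries over $s\in S$.

**Levels.** Put $a=-x_u^1-x_u^2$ and $a_s=\sum_{i:\,s<n_i}x_s^i$. In model $+$ only, add $\Gamma(\hat\sigma_s)$ to $a_s$ for $k\le s\le\ell$.

**Treatments.** Set $D_j^*=1$ exactly when a check due in period $j$ fails. The checks are:

1. In period $j(s)$, for each $i$ with $s<n_i$: $\ \hat c_s^i=c_s^i$.
2. In period $g$: $\ \sigma_0+\sum_{s<k}\kappa_s^1=w_u^1+\sum_{s<k,\,s\notin S}\hat c_s^1$.
3. In period $\ell+1$, if $\ell<T$: $\ \sum_{i=1}^2\Gamma\bigl(w_u^i+\sum_{s<n_i}(\hat c_s^i-\kappa_s^i)\bigr)=0$.

Checks 2 and 3 depend only on $U$. Check 1 is admissible because a directed path from $Y_s$ to $D_{j(s)}$ contains no other treatment, so a parent of $D_{j(s)}$ carries the shares. This also proves the last claim of the lemma.

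**Records of regular units agree.** The vector $(c,\hat c)$ is uniform and independent of the parties' variables. Substituting $\kappa=c-w$ turns checks 2 and 3 into
$$\sigma^1=\sigma_0+\sum_{s<k}c_s^1-\sum_{s<k,\,s\notin S}\hat c_s^1,\qquad \sum_{i=1}^2\Gamma\Bigl(\sigma^i+\sum_{s<n_i}(\hat c_s^i-c_s^i)\Bigr)=0.\tag{6}$$
Hence $G$ and all codes are functions of $(c,\hat c,\sigma^1,\sigma^2)$.

Couple the two models so that this vector agrees and the values are related as in Lemma C.2. Then
$$y_s^+-y_s^-=\begin{cases}0,&s<k,\\ \Gamma(\hat\sigma_s)-\Gamma(\sigma^1),&k\le s\le\ell,\\ -\Gamma(\sigma^1)-\Gamma(\sigma^2),&s>\ell.\end{cases}$$
The level $y_s$ is recorded only if all checks through period $s$ were passed.

For $k\le s\le\ell$, these checks include check 2, the guesses that appear in it, and every guess used in $\hat\sigma_s$. So $\hat\sigma_s=\sigma^1$ by (6). For $s>\ell$, they include all guesses and check 3. So $\Gamma(\sigma^1)+\Gamma(\sigma^2)=0$. All recorded levels therefore agree.

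**Special units.** These differ from regular units in three ways. They have $a=0$. They have $D_j^*=1\{j=g\}$. Finally, if $S\ne\varnothing$, the pads $(\kappa_s^1)_{s\in S}$ are uniform subject to
$$\sigma_0+\sum_{s\in S}\kappa_s^1=(\zeta,0).$$
Here $\zeta$ is a further component of $U$, uniform on the line $\{z_1-z_2=1\}$, which is parallel to $L_0$.

Put $\rho=\sigma_0+\sum_{s\in S}c_s^1$, and suppose $S\ne\varnothing$. Condition on the states. The $\mathbb Z_4^{n_1}$ part of $\rho$ is then fixed, and it is zero exactly when $e_s^1=0$ for all $s\in S$. In that case the $\mathbb Z_3^2$ part is uniform on $\{z_1-z_2=1\}$. Otherwise it is uniform on the plane. This description holds in both models.

Given the states and $\rho$, the shares are uniform subject to the equation defining $\rho$. So states and shares have the same joint law in both models, as they trivially do when $S=\varnothing$. Since $g\le k$, the record of a special unit is a function of states and shares. Its law therefore agrees as well.

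**The targets differ.** For $s\in S$, any treatment on a directed path from $Y_s$ has index greater than $k\ge g$. Since $D_g\notin An(P_t)$, no such path to $P_t$ contains a treatment. Thus $\hat\sigma_t=\rho$.

The line $\{z_1-z_2=1\}$ consists of $(1,0),(2,1),(0,2)$, where $\Gamma(\cdot,0)$ equals $-1,0,2$. Among special units, the mean of $y_t$ therefore differs between the models by
$$\mathbb E\,\Gamma(\rho)=\begin{cases}4^{-|S|}/3,&S\ne\varnothing,\\ 1,&S=\varnothing.\end{cases}$$
Special units have $G=g$, and levels are bounded independently of $\pi$. For $\pi$ close to one, both expectations in the lemma differ.

**Code overlap.** A guess $\hat c_s^1$ occurs in a code of $H_j$ only if $s\in S$ and $j(s)\le j$. On $\{G>j\}$ the unit is then regular, and the guess equals the share. So on $\{G>j\}$ the codes in $H_j$ are a fixed function of $c$.

Given any $c$, a regular unit is never treated if
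$$\hat c=c,\qquad \sigma^1=\sigma_0+\sum_{s\in S}c_s^1,\qquad \Gamma(\sigma^2)=-\Gamma(\sigma^1).$$
This event has positive probability, because both sums have full support and the range of $\Gamma$ is symmetric. ∎

Lemmas C.1 and C.3 give two models with the same observed distribution, zero treated outcomes and different values of $\mathbb E[Y_t^*\mid G=g]$. This completes the proof of Theorem 2. ∎

## Appendix D: Proof of Theorem 3

**Removing the treatments in $I$.** Let $G^\circ$ be the first $j\notin I$ with $D_j^*=1$. It is the adoption date in the model obtained by setting $D_i:=D_{i-1}$ for $i\in I$, where $D_0=0$. That model has the graph produced by step 1 of Section 5. Its starred covariates and outcomes and its sets $H_j$ are unchanged.

For $i\in I$, let $p_i$ be the probability of $D_i^*=1$ given its starred covariate and outcome parents. Put $\phi_j=\prod_{i\in I,\,i\le j}(1-p_i)$. The variable $U_{D_i}$ affects no starred variable other than $D_i^*$. Hence the measure $\Pr(H_j^*\in\cdot\,,G>j)$ has density $\phi_j$ with respect to $\Pr(H_j^*\in\cdot\,,G^\circ>j)$.

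Suppose $\phi_{i-1}>0$ on $\{G^\circ\ge i\}$. Then $p_i=\Pr(G=i\mid H_{i-1},G\ge i)$ is identified on that event, and it is below one by overlap. By induction, $\phi_j$ is positive and identified on $\{G^\circ>j\}$. So the measures $\Pr(H_j^*\in\cdot\,,G^\circ>j)$ are identified, and $G^\circ$ satisfies overlap. Procedure 1 and equation (4) use only these measures.

**Removing the covariates in $\mathcal W$.** Work in the modified model. For a set $Z$, obtain $Z^\circ$ by repeatedly replacing members of $\mathcal W$ by their covariate and outcome parents. Then $P_r^\circ$ is the set of covariate and outcome parents of $Y_r$ in $\mathcal G^\circ$. Put $\tilde H_j=\{V:\{V\}^\circ\subseteq H_j\}$, where $V$ ranges over covariates and outcomes.

For $W\in\mathcal W$, take the first $i$ with $W\in H_i$. Then $W$ is not an ancestor of $D_1,\dots,D_i$. On $\{G^\circ>i\}$, the law of $W^*$ given its starred parents is therefore its structural kernel. In particular, this kernel is identified at almost every parent value on $\{G^\circ=\infty\}$.

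Nodes in $\tilde H_j\setminus H_j$ belong to $\mathcal W$, have their covariate and outcome parents in $\tilde H_j$, and descend from $D_{j+1}$. Their exogenous variables are thus independent of $(H_j^*,D_1^*,\dots,D_{j+1}^*)$. It follows that overlap holds with $\tilde H_j^*$ in place of $H_j$. Since these sets increase with $j$, the laws of $\tilde H_j^*$ on $\{G^\circ>j\}$ and on $\{G^\circ=\infty\}$ have the same null sets. Appending the identified kernels therefore identifies $\Pr(\tilde H_j^*\in\cdot\,,G^\circ>j)$.

Moreover, $P_r^*$ is a function of $(P_r^\circ)^*$ and the exogenous variables of $\mathcal W$. The proof of Lemma B.1 now applies with starred variables, with $\tilde H_j$ in place of $H_j$, and with $P_r^\circ$ in the ancestor conditions. So $m_{s,r}$ is identified whenever $s$ and $r$ are linked in $\mathcal G^\circ$.

**Sufficiency.** We have
$$\mathbb E[Y_t^*;G=g]=\begin{cases}\mathbb E[\phi_{g-1}Y_t^*;G^\circ=g],&g\notin I,\\ \mathbb E[\phi_{g-1}p_gY_t^*;G^\circ\ge g^\circ],&g\in I.\end{cases}$$
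If $g^\circ>t$, the last event is $\{G^\circ>t\}$, and the expression is identified.

Otherwise the weight on $Y_t^*$ is a bounded, identified function of variables that precede $Y_{g^\circ-1}$. By Lemma A.1, equation (4) remains true with this weight inserted, for $G^\circ$ and $j\in\{g^\circ-1,g^\circ\}$. Under condition (c) in $\mathcal G^\circ$, we have $P_t\subseteq\tilde H_{g^\circ-1}$, and Lemma B.2 supplies the required trend functions. The effect is identified in $\mathfrak M_{\rm mean}$, and hence in $\mathfrak M$.

**Necessity.** Suppose $g^\circ\le t$ and (c) fails. Take the two models of Appendix C for $(g^\circ,t)$ on $\mathcal G^\circ$. By the last claim of Lemma C.3, they have $D_i^*=0$ for $i\in I$. Let each covariate in $\mathcal W$ copy all its parents. This gives two models in $\mathfrak M$ on $\mathcal G$ with the same observed distribution. If $g\notin I$, they differ in $ATT(g,t)$.

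If $g\in I$, replace $D_g^*$ by an independent fair coin. The new data are a function of the old data and the coin, so the observed distributions still agree. Overlap is preserved. Finally,
$$\mathbb E[Y_t^*;G=g]=\tfrac12\,\mathbb E[Y_t^*;G^\circ\ge g^\circ],$$
which differs between the two models by Lemma C.3. ∎
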